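# A Continuum of Monotonicity Conditions for Mean Field Games with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Displacement monotonicity says that the gradient of a cost, lifted to random variables, is accretive in $L^2$. We study the same requirement in $L^p$, $1\le p\le\infty$, and call it $p$-monotonicity. In the games considered, the control is the velocity, and the idiosyncratic and common noises are additive and may be degenerate. The control cost $\ell$ is uniformly convex with bounded Hessian. It is separate from the state costs, which are convex in the state and have Lipschitz gradients.

Let $\kappa\in[0,1)$ measure the anisotropy of $D^2\ell$. If $(1-2/p)^2+\kappa^2\le1$, we prove that $p$-monotone games have a unique equilibrium and a Lipschitz decoupling field on every horizon. If this inequality fails, we construct a $p$-monotone game with control cost $\ell$ and two equilibria. We also show that the conditions cannot be merged: for $p\ne q$, the sum of a $p$-monotone and a $q$-monotone cost can produce two equilibria. The global estimate rests on a rigidity property which is false for $p=2$: a continuous $p$-monotone map which is Lipschitz in the state has a Lipschitz lift in $L^p$. In dimension one, the results cover convex pair interactions which are not even, and convex penalties for deviating from a quantile of the population.

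**Keywords:** Mean field games; Forward-backward stochastic differential equations; Monotonicity conditions; Accretive operators; Small mean field effect; Common noise.

**Mathematics Subject Classification (2020):** 49N80; 60H10; 93E20; 47H06.

## 1 Introduction

Mean field games (MFGs) were introduced by Lasry–Lions [21] and Huang–Malhamé–Caines [18]. On long horizons their well-posedness usually rests on a monotonicity condition. The two standard ones are the Lasry–Lions condition and displacement monotonicity. For the latter, we refer to Ahuja [1], Ahuja–Ren–Yang [2], Gangbo–Mészáros–Mou–Zhang [16] and Mészáros–Mou [22], and to Jackson–Mészáros [19] for games of controls. For anti-monotonicity and for monotonicity after a canonical transformation, see Mou–Zhang [23] and Bansil–Mészáros [3]. Graber–Mészáros [17] give two further conditions for deterministic games. For submodular games, where order methods give existence, see Dianetti–Ferrari–Fischer–Nendel [13].

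Our starting point is the work of Bensoussan–Huang–Tang–Yam [4]. They split the running cost into a strongly convex part with a small mean field effect and a displacement quasi-monotone part. They then reduce both mechanisms to one inequality in the Hilbert space $L^2$, called $\beta$-monotonicity. Their result raises three questions:

- Is the Hilbert space needed?
- How different are monotonicity and a small mean field effect?
- Can one keep adding parts until a single most general condition is reached?

We answer these questions for the following game. Let $B$ and $B^0$ be independent Brownian motions, let $\sigma,\sigma^0$ be arbitrary constant matrices, and put $\Xi:=\sigma B+\sigma^0B^0$. Given an initial time $t$ and a square-integrable state $\xi$, an equilibrium is a pair $(v^*,m)$ such that

$$
\left\{\begin{aligned}
&v^*\in\operatorname*{argmin}_{v}\ \mathbb E\Big[\int_t^T\big(\ell(v_s)+f(s,X^v_s,m_s)\big)ds+g(X^v_T,m_T)\Big],\\
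&X^v_s=\xi+\int_t^sv_u\,du+\Xi_s-\Xi_t,\qquad m_s=\mathcal L^1(X^{v^*}_s).
\end{aligned}\right.\tag{1.1}
$$

Here $v$ runs over square-integrable progressively measurable $\mathbb R^n$-valued processes, and $\mathcal L^1$ is the conditional law given $B^0$.

For $p<\infty$, we call $D_xg$ *$p$-monotone* if

$$
\mathbb E\Big[|\xi'-\xi|^{p-2}(\xi'-\xi)\cdot\big(D_xg(\xi',\mathcal L(\xi'))-D_xg(\xi,\mathcal L(\xi))\big)\Big]\ge0 .
$$

For $p=\infty$, the sign is imposed only where $|\xi'-\xi|$ is largest. The case $p=2$ is displacement monotonicity.

For a positive definite matrix $A$, put $\kappa(A):=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, and let $\kappa:=\sup_v\kappa(D^2\ell(v))$. The decisive relation between the exponent and the control cost is

$$
\Big(1-\frac2p\Big)^2+\kappa^2\le1.\tag{1.2}
$$

For every uniformly convex $\ell$ with bounded Hessian, (1.2) holds on an interval of exponents around $2$. It holds for all $p\in[1,\infty]$ when $n=1$ or $\ell(v)=\frac12|v|^2$.

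Under the convexity and Lipschitz assumptions (A1)–(A2) of Section 3, we prove the following.

1. If (1.2) holds, $p$-monotonicity of $D_xf$ and $D_xg$ gives a unique equilibrium for every $T$, $\sigma$ and $\sigma^0$. The decoupling field is Lipschitz and $p$-monotone (Theorem 3.1; the case $p=2$ is known).
2. Condition (1.2) is necessary, for each fixed $\ell$. When it fails, there are $p$-monotone games with two equilibria, for any $\sigma$, with $\sigma^0=0$ and a suitable horizon (Theorem 4.1).
3. For $p\ne2$, monotonicity bounds the mean field effect, measured in $L^p$, by a constant times the Lipschitz constant in the state (Theorem 2.4). This is the source of the global estimate.
4. For $p\ne q$, the sum of a $p$-monotone and a $q$-monotone cost can give two equilibria (Theorem 4.2). So no uniqueness condition which is stable under sums contains two of these conditions.

The endpoint $p=\infty$ contains natural models. In dimension one it includes $\int k(x-y)\,m(dy)$ for every convex $k$ with bounded second derivative. The displacement monotone theory treats even kernels; see for instance [9, Section 1.2.2]. It also includes $k(x-\rho(m))$ with $\rho$ a quantile, which need not be continuous in $W_2$ or displacement quasi-monotone.

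Several ingredients have antecedents.

- Accretivity is a standard notion (Kato [20]). The equation $X''=A(X)$ with $A$ accretive, which corresponds to $\ell=\frac12|v|^2$ without noise, is studied by Poffald–Reich [24].
- The case $p=\infty$ is related to Dobrushin's condition [14], to diagonal dominance in static games [15], and to the lemma of Crandall–Tartar [10].
- As a matrix inequality, (1.2) is the criterion of Cialdea–Maz'ya [8] for the $L^p$-dissipativity of $u\mapsto(Au')'$. See also the $p$-ellipticity of [6].
- Theorem 2.4 is a nonlinear relative of the results of Daugavet [11] and Benyamini–Lin [5] on compact perturbations of the identity.
- Continuation by a Lipschitz decoupling field goes back to Delarue [12]. It is combined with propagation of monotonicity in [16].

To our knowledge, the conditions with $p\ne2$ and the four results above are new in mean field theory. Unlike [4], we do not treat controlled diffusions or non-separable costs. We obtain a Lipschitz decoupling field and do not study its higher regularity.

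Section 2 introduces the conditions and proves the rigidity theorem. Section 3 solves the game, and Section 4 proves the two converse results.

### 1.1 Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^n$ with finite second moment. The Wasserstein distance of order $q\in[1,\infty]$ is $W_q$, which may be infinite for $q>2$. We put $|m|_2:=W_2(m,\delta_0)$. The lift of a map $G:\mathbb R^n\times\mathcal P_2\to\mathbb R^n$ is

$$G[\xi]:=G(\xi,\mathcal L(\xi)).$$

The game is set on a product $\Omega^0\times\Omega^1$. The first factor carries $B^0$. The second carries $B$ and an independent atomless initial $\sigma$-field $\mathcal F^1_0$. The completed product filtration is $(\mathcal F_s)$, and $\mathbb E_s:=\mathbb E[\,\cdot\,|\mathcal F_s]$. Thus $\mathcal L^1(\xi)$ is the law of $\xi(\omega^0,\cdot)$. A *flow* is a continuous $\mathcal P_2$-valued process $m$, adapted to $B^0$, with $\mathbb E\sup_s|m_s|_2^2<\infty$.

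## 2 Monotonicity Conditions in $L^p$

### 2.1 Definition and examples

For $p<\infty$, put $J(z):=|z|^{p-2}z$ and $J(0):=0$. For $\eta,w\in L^p$ with $\eta\ne0$, define

$$
\langle\eta,w\rangle_p:=\frac{\mathbb E[J(\eta)\cdot w]}{\|\eta\|_p^{p-1}}\quad(p<\infty),\qquad
\langle\eta,w\rangle_\infty:=\lim_{\delta\downarrow0}\ \operatorname*{ess\,inf}_{\{|\eta|>\|\eta\|_\infty-\delta\}}\frac{\eta\cdot w}{|\eta|},
$$

and set $\langle0,w\rangle_p:=0$. The bracket is unchanged when $\eta$ is multiplied by a positive number. The definition and Hölder's inequality give, for $\tau\ge0$,

$$
\begin{gathered}
\langle\eta,w+w'\rangle_p\ge\langle\eta,w\rangle_p+\langle\eta,w'\rangle_p,\qquad|\langle\eta,w\rangle_p|\le\|w\|_p,\\
\|\eta+\tau w\|_p\ge\|\eta\|_p+\tau\langle\eta,w\rangle_p .
\end{gathered}\tag{2.1}
$$

**Definition 2.1.** A map $G:\mathbb R^n\times\mathcal P_2\to\mathbb R^n$ is *$p$-monotone* if, for all square-integrable $\xi,\xi'$ on a common probability space with $\xi'-\xi\in L^p$, we have $G[\xi']-G[\xi]\in L^p$ and

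$$\langle\xi'-\xi,\ G[\xi']-G[\xi]\rangle_p\ge0 .$$

A cost is called $p$-monotone if its gradient in $x$ is.

By (2.1), the $p$-monotone maps form a convex cone. It contains the Lipschitz gradients of convex functions of $x$.

**Proposition 2.2.**

(a) *(Small mean field effect in $W_p$.)* Let $G$ be Lipschitz in $x$, uniformly in $m$. Suppose that, for some $\lambda>0$,

$$(G(x',m)-G(x,m))\cdot(x'-x)\ge\lambda|x'-x|^2,\qquad|G(x,m')-G(x,m)|\le\lambda W_p(m,m').$$

Then $G$ is $p$-monotone.

(b) *(Pair interactions.)* Let $G(x,m)=\int h(x,y)\,m(dy)$, where $h$ is $C^1$ with bounded derivatives $D_1h,D_2h$ in its two arguments. Suppose that, for all $x,y$ and all unit vectors $e$,

$$e\cdot D_1h(x,y)e\ \ge\ \Big(1-\frac1p\Big)|D_2h(x,y)|+\frac1p|D_2h(y,x)| .$$

Then $G$ is $p$-monotone.

(c) *(Benchmarks.)* Let $n=1$, let $k$ be convex with Lipschitz derivative, and let $\rho:\mathcal P_2\to\mathbb R$ be $1$-Lipschitz for $W_\infty$. Then the cost $k(x-\rho(m))$ is $\infty$-monotone.

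*Proof.* Put $\eta:=\xi'-\xi$ and $\Delta G:=G[\xi']-G[\xi]$.

(a) The change of the state contributes at least $\lambda\|\eta\|_p$ to the bracket. The change of the law has norm at most $\lambda\|\eta\|_p$. Now use (2.1).

(b) Let $\xi_\theta:=\xi+\theta\eta$, and let tildes denote independent copies. Then

$$\Delta G=\int_0^1\widetilde{\mathbb E}\big[D_1h(\xi_\theta,\tilde\xi_\theta)\eta+D_2h(\xi_\theta,\tilde\xi_\theta)\tilde\eta\big]d\theta .$$

For $p<\infty$, use $|\eta|^{p-1}|\tilde\eta|\le(1-\frac1p)|\eta|^p+\frac1p|\tilde\eta|^p$ and exchange the two copies in the last term. For $p=\infty$, the formula gives $\eta\cdot\Delta G\ge-C|\eta|(\|\eta\|_\infty-|\eta|)$, which suffices.

(c) Here $\Delta G=\theta(\eta-\Delta\rho)$, with a bounded random $\theta\ge0$ and $|\Delta\rho|\le\|\eta\|_\infty$. The last inequality in the proof of (b) holds again. ∎

**Remark 2.3.** Let $n=1$, and let $k\in C^2$ be convex with bounded $k''$.

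(i) By (b), the cost $\int k(x-y)\,m(dy)$ is $\infty$-monotone. Suppose that $k''(z)\ne k''(-z)$ for some $z$. Take two atoms of mass $\frac12$ at $0$ and $z$, with infinitesimal displacements $\eta_0,\eta_1$. The quadratic form of displacement monotonicity is

$$\tfrac14(\eta_1-\eta_0)\big(k''(z)\eta_1-k''(-z)\eta_0\big),$$

which takes negative values. The Lasry–Lions expression for $\delta_0$ and $\delta_y$ is $2k(0)-k(y)-k(-y)$, which is negative for large $y$. So neither standard condition holds.

(ii) By (b), the averaged Bregman divergence $\int\big(k(x)-k(y)-k'(y)(x-y)\big)m(dy)$ is $1$-monotone.

(iii) Any $\rho$ which preserves stochastic order and commutes with translations is $1$-Lipschitz for $W_\infty$, because $\xi'\le\xi+\|\xi'-\xi\|_\infty$. Quantiles and expected shortfalls are examples.

For the lower median $\rho$, the cost $\frac12(x-\rho(m))^2$ is not displacement quasi-monotone with any parameter. Indeed, let $\xi$ be uniform on $\{0,1\}$, and let $\eta=\delta+\mathbf 1_E$ with $\delta>0$ and $E\subset\{\xi=0\}$. As $\mathbb P(E)\downarrow0$, we have $\mathbb E[\eta\,\Delta G]\to-\delta$ while $\|\eta\|_2^2\to\delta^2$.

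### 2.2 Monotonicity bounds the mean field effect

The map $G(x,m)=c\int y\,m(dy)$ is $2$-monotone for every $c>0$ and does not depend on $x$. So displacement monotonicity places no bound on the mean field effect. Every other exponent does.

**Theorem 2.4.** For $p\in[1,\infty]\setminus\{2\}$, there is a constant $C_p$, depending only on $p$, with the following property. Let $G$ be $p$-monotone and $\Lambda$-Lipschitz in $x$. Suppose that $\|G[\xi+\varepsilon Z]-G[\xi]\|_p\to0$ as $\varepsilon\to0$, for all $\xi\in L^2$ and $Z\in L^2\cap L^p$. Then

$$\|G[\xi']-G[\xi]\|_p\le C_p\Lambda\|\xi'-\xi\|_p$$

whenever $\xi,\xi'\in L^2$ and $\xi'-\xi\in L^p$.

*Proof.* We may assume $\Lambda>0$. Put $\eta:=\xi'-\xi$ and $w:=G[\xi']-G[\xi]$. We test monotonicity against rearrangements which leave the law unchanged.

Let $j$ be uniform on $\{0,1,2\}$ and independent of $(\xi,\xi')$. Put $j^+:=j+1 \bmod 3$ and $\zeta:=j^+-j$, so that $\zeta$ takes the values $1,1,-2$. Since $p\ne2$, there is $a\ne0$ such that

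$$\gamma:=\|\zeta\|_p-\|\zeta+a\|_p>0 .$$

Indeed, for $p<\infty$ the derivative of $\mathbb E|\zeta+a|^p$ at $a=0$ is $p(2-2^{p-1})/3\ne0$. For $p=\infty$, take $a=\frac12$.

Let $b$ have the sign of $a$, and put $Z:=bw$. For $0\le i\le N$, define

$$Y_i:=\xi+\frac{i\eta+jZ}{N},\qquad Y_i^+:=\xi+\frac{i\eta+j^+Z}{N}.$$

The variables $Y_i$ and $Y_i^+$ have the same law, so

$$\|G[Y_i^+]-G[Y_i]\|_p\le2\Lambda\|Z\|_p/N .$$

Moreover, $Y_{i+1}^+-Y_i=D/N$, where $D:=\eta+\zeta Z$ does not depend on $i$. Monotonicity for the pair $(Y_i,Y_{i+1}^+)$ and (2.1) give

$$\langle D,\ G[Y_{i+1}]-G[Y_i]\rangle_p\ge-2\Lambda\|Z\|_p/N .$$

Sum over $i$ and let $N\to\infty$. By the continuity assumption, $\langle D,w\rangle_p\ge-2\Lambda|b|\,\|w\|_p$.

Apply the last inequality in (2.1) with $\tau=ab$:

$$\|\eta+b(\zeta+a)w\|_p\ge\|\eta+b\zeta w\|_p-2\Lambda|a|b^2\|w\|_p .$$

As $\zeta$ and $w$ are independent, the triangle inequality yields

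$$2\|\eta\|_p\ge|b|\big(\gamma-2\Lambda|a||b|\big)\|w\|_p .$$

The choice $|b|=\gamma/(4\Lambda|a|)$ proves the result with $C_p=16|a|/\gamma^2$. ∎

## 3 Solvability of the MFG

### 3.1 Assumptions and maximum principle

Fix exponents $1\le r\le p\le\infty$ and constants $L\ge1$, $K>0$.

**(A1)** $\ell\in C^2(\mathbb R^n)$ and $L^{-1}I\le D^2\ell\le LI$.

**(A2)** The functions $f$ and $g$ are Borel, and $|f|+|g|\le C(1+|x|^2+|m|_2^2)$ for some $C$. They are convex and differentiable in $x$. Each of the maps $G=D_xf(s,\cdot,\cdot)$ and $G=D_xg$ satisfies

$$|G(x',m')-G(x,m)|\le L|x'-x|+K\min\big\{W_r(m,m'),\ 1+|m|_2+|m'|_2\big\}.$$

**(A3)** Each of these maps is $p$-monotone.

For $r\le2$ the second entry of the minimum is redundant. For $r=2$ the Lipschitz condition is that of [4], and for $r>2$ it is weaker.

Put $\hat v(y):=(D\ell)^{-1}(-y)$. For a given flow $m$, the cost in (1.1) is strongly convex in $v$. Its gradient is $D\ell(v_s)+P_s$, with $P$ given by the second line below. Hence $v$ is optimal if and only if $v=\hat v(P)$ and

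$$
\left\{\begin{aligned}
X_s&=\xi+\int_t^s\hat v(P_u)\,du+\Xi_s-\Xi_t,\\
P_s&=\mathbb E_s\Big[D_xg(X_T,m_T)+\int_s^TD_xf(u,X_u,m_u)\,du\Big].
\end{aligned}\right.\tag{3.1}
$$

Solutions are required to satisfy $\mathbb E\sup_s|X_s|^2<\infty$. We call (3.1) the *individual system* when $m$ is given, and the *equilibrium system* when $m_s=\mathcal L^1(X_s)$. Equilibria of (1.1) correspond exactly to solutions of the latter.

**Theorem 3.1.** Let $p\in[1,\infty]\setminus\{2\}$, and assume (A1)–(A3) and (1.2). For all $T$, $\sigma$, $\sigma^0$, $t\in[0,T]$ and $\xi\in L^2(\mathcal F_t)$, MFG (1.1) has a unique equilibrium.

There is a Borel map $V$ such that $P_s=V(s,X_s,\mathcal L^1(X_s))$ along every equilibrium. Each $V_s:=V(s,\cdot,\cdot)$ is $p$-monotone, and

$$|V_s(x',m')-V_s(x,m)|\le\Lambda|x'-x|+K_*W_r(m,m'),\tag{3.2}$$

$$\|V_s[\xi']-V_s[\xi]\|_p\le C_p\Lambda\|\xi'-\xi\|_p.\tag{3.3}$$

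Here $\Lambda:=8L^5$, and $K_*$ depends only on $(L,K,T,p)$. In particular, the constant in (3.3) is independent of the horizon, the noises, the dimension and $K$.

For $p=2$, condition (1.2) always holds, and well-posedness is known; see [2, 4].

### 3.2 Individual estimates and local solvability

For two solutions of (3.1), with flows $m$ and $m'$, we write

$$\eta:=X'-X,\qquad\pi:=P'-P,\qquad a_s:=D_xf(s,X'_s,m'_s)-D_xf(s,X_s,m_s).$$

Then

$$d\eta_s=-M_s\pi_s\,ds,\qquad d\pi_s=-a_s\,ds+d(\text{martingale}).\tag{3.4}$$

Here $M_s$ is an average of matrices $(D^2\ell(v))^{-1}$, so $L^{-1}I\le M_s\le LI$.

**Lemma 3.2.** Assume (A1)–(A2).

(a) If $m=m'$, then $|\pi_t|\le\Lambda|\eta_t|$.

(b) If $\eta_t=0$ and $W_r(m_s,m'_s)\le d$ a.s. for all $s$, then $|\pi_t|\le C(L,K,T)\,d$.

*Proof.* Put $\Theta^2:=\mathbb E_t\int_t^T|\pi_s|^2ds$. By (3.4),

$$\eta_t\cdot\pi_t=\mathbb E_t\Big[\eta_T\cdot\pi_T+\int_t^T(\eta_s\cdot a_s+\pi_s\cdot M_s\pi_s)\,ds\Big].\tag{3.5}$$

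(a) Convexity in $x$ and (3.5) give $\Theta^2\le L|\eta_t||\pi_t|$. For $s\le t+1$, we have $\mathbb E_t|\eta_s|\le|\eta_t|+L\Theta$. Now use

$$\pi_t=\mathbb E_t\Big[\pi_s+\int_t^sa_u\,du\Big].$$

Take $s=T$ if $T\le t+1$, and average over $s\in[t,t+1]$ otherwise. In both cases,

$$|\pi_t|\le2L|\eta_t|+2L^2\Theta\le(2L+2L^5)|\eta_t|+\tfrac12|\pi_t| .$$

(b) Now $\mathbb E_t\sup_s|\eta_s|\le L\sqrt T\,\Theta$. Convexity and (3.5) give $L^{-1}\Theta^2\le(1+T)Kd\,L\sqrt T\,\Theta$. Finally, $|\pi_t|\le(1+T)(L^2\sqrt T\,\Theta+Kd)$. ∎

We call a Borel map $G$ a *field with constants* $(\Lambda_1,K_1,C_1)$ if

$$|G(x',m')-G(x,m)|\le\Lambda_1|x'-x|+\min\big\{K_1W_r(m,m'),\ C_1(1+|m|_2+|m'|_2)\big\}.$$

Consider (3.1) with a terminal time $t_1$ and a terminal map $G$ in place of $T$ and $D_xg$. We say that it is *decoupled on* $[t_0,t_1]$ if there is a Borel map $V$ with the following three properties.

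- The maps $V_s$ are fields with constants uniform in $s\in[t_0,t_1]$.
- The equilibrium system has a unique solution for each $t\in[t_0,t_1]$ and $\xi\in L^2(\mathcal F_t)$.
- For each resulting flow $m$ and each square-integrable initial state, the individual system has a unique solution, and this solution satisfies $P_s=V_s(X_s,m_s)$.

The next lemma is standard for $r=2$; see [7, Vol. II, Chapter 5]. We give the proof because $W_r$ may be infinite.

**Lemma 3.3.** Assume (A1)–(A2), and let the terminal map be a field with constants $(\Lambda_1,K_1,C_1)$. Then the problem is decoupled on $[(t_1-\delta)^+,t_1]$, for some $\delta>0$ depending only on $(L,K,\Lambda_1,K_1)$.

*Proof.* For a process $X$ and a flow $m$, compute $P$ from the second line of (3.1). Let $\Phi_\xi(X,m)$ be the right side of the first line. Define

$$\|X\|_{(q)}:=\Big\|\,\big\|\sup_s|X_s|\big\|_{L^q(\Omega^1)}\Big\|_{L^2(\Omega^0)}.$$

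Each $\mathbb E_s$ is a contraction for the mixed norm of $L^2(\Omega^0;L^q(\Omega^1))$. Let $e(\omega^0)$ bound, uniformly in $(s,x)$, the changes of $G$ and $D_xf$ when $m$ is replaced by $m'$. For $\delta\le1$ and $q\in[1,\infty]$, we obtain

$$\|\Phi_{\xi'}(X',m')-\Phi_\xi(X,m)\|_{(q)}\le\|\xi'-\xi\|_{(q)}+L\delta\big((\Lambda_1+L)\|X'-X\|_{(q)}+2\|e\|_2\big).\tag{3.6}$$

Choose $\delta$ so that $L\delta(\Lambda_1+L+2K+2K_1)\le\frac12$.

*The individual system.* Estimate (3.6) with $q=2$ and $m=m'$ gives a unique solution for every flow. Let $X^\circ$ be the solution for $m\equiv\delta_0$. For any other flow, we may take $e=C(1+\sup_s|m_s|_2)$. The Picard iterates started at $X^\circ$ then converge in $\|\cdot\|_{(\infty)}$. So every individual solution starting from $\xi$ is at finite $\|\cdot\|_{(\infty)}$-distance from $X^\circ$.

*The equilibrium system.* Put $q:=\max\{r,2\}$. By the preceding paragraph, every solution lies in the complete space $\{X:\|X-X^\circ\|_{(q)}<\infty\}$. This space also contains $\Phi_\xi(X^\circ,\mathcal L^1(X^\circ))$. When the flows are the conditional laws of $X$ and $X'$, we may choose $e$ with

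$$\|e\|_2\le(K+K_1)\|X'-X\|_{(r)}.$$

Hence $X\mapsto\Phi_\xi(X,\mathcal L^1(X))$ is a contraction of this space. Its fixed point is the unique solution, and $\|X\|_{(2)}\le C(1+\|\xi\|_2)$.

Suppose that $\|\xi'-\xi\|_{(r)}<\infty$. Picard iteration and (3.6) show that the two reference processes $X^\circ$ are at finite $\|\cdot\|_{(r)}$-distance. So are the two equilibria, and (3.6) then gives $\|X'-X\|_{(r)}\le2\|\xi'-\xi\|_{(r)}$.

*The field.* The Picard iterates, and hence their limits, are Borel functions of $t$, the initial state, $\mathcal L^1(\xi)$ and the increments of the noises after $t$. The equilibrium flow depends only on $t$, $\mathcal L^1(\xi)$ and the increments of $B^0$.

Let $V_t(x,\mu)$ be the initial value of $P$ for the individual who starts at $x$ and faces the equilibrium flow issued from $\mu$. Restarting at time $s$ and using uniqueness gives $P_s=V_s(X_s,m_s)$. By (3.6) with $q=2$,

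$$|V_t(x',\mu')-V_t(x,\mu)|\le C(|x'-x|+\|e\|_2).$$

The preceding estimates allow $\|e\|_2\le C\min\{W_r(\mu,\mu'),1+|\mu|_2+|\mu'|_2\}$. ∎

### 3.3 Propagation of $p$-monotonicity

Condition (1.2) enters through the following algebraic fact; compare [8].

**Lemma 3.4.** Let $1\le p<\infty$, and let $A$ be symmetric positive definite. The inequality

$$w\cdot Aw+(p-2)(e\cdot w)(e\cdot Aw)\ge0\tag{3.7}$$

holds for all $w$ and all $|e|\le1$ if and only if $(1-2/p)^2+\kappa(A)^2\le1$. If it fails, it fails for a unit vector $e$.

*Proof.* Along each ray, the left side is affine in $|e|^2$ and nonnegative at $e=0$. So we may take $|e|=1$. The case $n=1$ is immediate.

Let $n\ge2$, and let $c$ be the cosine of the angle between $w$ and $Aw$. As $e$ varies, $(e\cdot w)(e\cdot Aw)/(|w||Aw|)$ fills the interval $[\frac{c-1}2,\frac{c+1}2]$. The minimum of the left side of (3.7) is therefore

$$\tfrac12\big(pc-|p-2|\big)|w||Aw| .$$

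By the Kantorovich inequality, the minimum of $c$ over $w$ equals

$$\frac{2\sqrt{\lambda_{\min}\lambda_{\max}}}{\lambda_{\min}+\lambda_{\max}}=\sqrt{1-\kappa(A)^2}.\qquad∎$$

We have $\kappa(A^{-1})=\kappa(A)$, and (3.7) is linear in $A$. So under (1.2) with $p<\infty$, the matrices $M_s$ satisfy (3.7).

**Lemma 3.5.** Assume (A1)–(A3) and (1.2). If the game is decoupled on $[t,T]$, then $V_t$ is $p$-monotone.

*Proof.* Take square-integrable $\mathcal F_0^1$-measurable $\xi,\xi'$ with $\xi'-\xi\in L^p$, and compare the two equilibria. Then $\pi_t=V_t[\xi']-V_t[\xi]$, and we must show that $\langle\eta_t,\pi_t\rangle_p\ge0$.

The second entry of the minimum in the definition of a field gives $|\eta_s|\le C|\eta_t|+C(\omega^0)$. So $\|\eta_s\|_{L^r(\Omega^1)}$ is bounded in $s$ for almost every $\omega^0$. We now use the first entry and apply Grönwall's inequality, first to this norm and then pointwise. This gives

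$$|\eta_s|+|\pi_s|+|a_s|\le C\big(|\eta_t|+\|\eta_t\|_r\big),\tag{3.8}$$

with $C$ deterministic. This bound justifies the expectations and limits below.

*Case $p<\infty$.* Put $J_\varepsilon(z):=(\varepsilon+|z|^2)^{(p-2)/2}z$. Its derivative is a positive multiple of $I+(p-2)ee^\top$, where $e=z/\sqrt{\varepsilon+|z|^2}$. By (3.7),

$$\pi_s\cdot DJ_\varepsilon(\eta_s)M_s\pi_s\ge0 .$$

Since $\eta$ has finite variation, the product rule and (3.4) give

$$\mathbb E[J_\varepsilon(\eta_t)\cdot\pi_t]\ge\mathbb E\Big[J_\varepsilon(\eta_T)\cdot\pi_T+\int_t^TJ_\varepsilon(\eta_s)\cdot a_s\,ds\Big].$$

Let $\varepsilon\downarrow0$. The limit of the right side is nonnegative, by (A3) applied on $\Omega^1$ for each $\omega^0$.

*Case $p=\infty$.* We first put (A3) in pointwise form. The lift of each map $G$ in (A2) is $L_1$-Lipschitz in $L^\infty$, where $L_1:=L+K$. We claim that, for $Y\in L^2$ and $z\in L^\infty$,

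$$z\cdot(G[Y+z]-G[Y])\ge-L_1|z|\big(\|z\|_\infty-|z|\big)\ge-\tfrac{L_1}2\big(\|z\|_\infty^2-|z|^2\big).\tag{3.9}$$

Fix a rational $b\in(0,\|z\|_\infty)$, and let $E:=\{|z|\ge b\}$. Put $\bar z:=\|z\|_\infty z/|z|$ on $E$, and $\bar z:=z$ elsewhere. Then $|\bar z|$ is maximal on all of $E$, so $z\cdot(G[Y+\bar z]-G[Y])\ge0$ there. Since $\|\bar z-z\|_\infty\le\|z\|_\infty-b$, we get

$$z\cdot(G[Y+z]-G[Y])\ge-L_1|z|(\|z\|_\infty-b)\quad\text{on }E .$$

Letting $b\uparrow|z|$ along the rationals proves (3.9).

Condition (1.2) now means $\kappa=0$, so $M_s=\mu_sI$ with $0\le\mu_s\le L$. Define

$$\rho_s:=\tfrac12|\eta_s|^2,\qquad R_s:=\operatorname*{ess\,sup}_{\Omega^1}\rho_s,\qquad c_s:=L_1(1+T-s),$$

$$\psi_s:=\eta_s\cdot\pi_s+c_s(R_s-\rho_s),\qquad\vartheta(s):=\sup_{u\in[s,T]}\|\psi_u^-\|_{L^\infty(\Omega)}.$$

By (3.8), these quantities are bounded, and $\rho$ and $R$ are Lipschitz in time with a deterministic constant. We shall show that $\vartheta=0$.

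By (3.4), $\dot\rho=-\mu\psi+\mu c(R-\rho)$. For small $h>0$, it follows that

$$\rho_{s+h}\le\rho_s+hL\vartheta(s)+Ch(R_s-\rho_s)+Ch^2\le R_s+hL\vartheta(s)+Ch^2 .$$

Hence $\dot R_s\le L\vartheta(s)$ almost everywhere.

By (3.9), $\psi_T\ge0$ and $\eta_s\cdot a_s\ge-L_1(R_s-\rho_s)$. The drift of $\psi$ is therefore

$$-\mu|\pi|^2-\eta\cdot a-L_1(R-\rho)+c\big(\dot R+\mu\psi-\mu c(R-\rho)\big)\ \le\ cL\vartheta+c\mu\psi .$$

Multiply $\psi$ by $\exp(-\int_s^{\,\cdot}c\mu)$ and take the conditional expectation at time $s$. This gives $\psi_s\ge-C\int_s^T\vartheta(u)\,du$. Thus $\vartheta(s)\le C\int_s^T\vartheta(u)\,du$, and $\vartheta=0$.

In particular, $\eta_t\cdot\pi_t\ge-c_t(R_t-\rho_t)$. This implies $\langle\eta_t,\pi_t\rangle_\infty\ge0$. ∎

### 3.4 Global well-posedness

*Proof of Theorem 3.1.* Suppose that the game is decoupled on $[t_0,T]$. We prove (3.2) and (3.3) on this interval, with constants independent of $t_0$.

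*Step 1: the lifted estimate.* Each $V_t$ is $\Lambda$-Lipschitz in $x$ by Lemma 3.2(a), and $p$-monotone by Lemma 3.5. It is a field and $r\le p$, so its lift is continuous in $L^p$. Theorem 2.4 gives (3.3).

*Step 2: the estimate in $W_r$.* Let $k(t)$ be the supremum, over $s\in[t,T]$ and $x$, of the $W_r$-Lipschitz constants of $V_s(x,\cdot)$. It is finite because the game is decoupled.

Let $\xi,\xi'$ be $\mathcal F_0^1$-measurable, with laws $\mu,\mu'\in\mathcal P_2$ and $d:=\|\xi'-\xi\|_r<\infty$. Denote the equilibria from time $t$ by $(X,m)$ and $(X',m')$. Introduce the process

$$Y_s=\xi'+\int_t^s\hat v\big(V_u(Y_u,m_u)\big)du+\Xi_s-\Xi_t .$$

It uses the same feedback as $X$, so $|Y_s-X_s|\le e^{L\Lambda T}|\xi'-\xi|$. Therefore $W_r(\mathcal L^1(Y_s),m_s)\le e^{L\Lambda T}d$.

The processes $Y$ and $X'$ have the same initial state. For almost every $\omega^0$, their difference is bounded on $[t,T]\times\Omega^1$, by the definition of a field. With lifts and norms taken on $\Omega^1$, write

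$$V_u(X'_u,m'_u)-V_u(Y_u,m_u)=\big(V_u[X'_u]-V_u[Y_u]\big)+\big(V_u(Y_u,\mathcal L^1(Y_u))-V_u(Y_u,m_u)\big).$$

By (3.3),

$$\|X'_s-Y_s\|_p\le L\int_t^s\Big(C_p\Lambda\|X'_u-Y_u\|_p+e^{L\Lambda T}k(u)\,d\Big)du .$$

Grönwall's inequality and $r\le p$ give

$$W_r(m_s,m'_s)\le Cd\Big(1+\int_t^Tk(u)\,du\Big).$$

Apply Lemma 3.2(b) to two individuals who start at the same point $x$ and face $m$ and $m'$. After optimizing over the coupling $(\xi,\xi')$, we obtain

$$k(t)\le C\Big(1+\int_t^Tk(u)\,du\Big),\qquad C=C(L,K,T,p).$$

This inequality is linear in $k$, so $k\le K_*:=Ce^{CT}$.

*Step 3: continuation.* By Lemma 3.3, the game is decoupled near $T$. If it is decoupled on $[t_0,T]$, then $V_{t_0}$ is a field with constants $(\Lambda,K_*,C_1)$ for some finite $C_1$. Lemma 3.3 solves the problem with terminal map $V_{t_0}$ on $[(t_0-\delta)^+,t_0]$, with $\delta$ independent of $t_0$.

Solutions on the two intervals concatenate. Conversely, any solution on their union satisfies $P_{t_0}=V_{t_0}(X_{t_0},m_{t_0})$, so it is such a concatenation. The game is thus decoupled on $[(t_0-\delta)^+,T]$. Finitely many steps reach $0$. ∎

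Since $\kappa=0$ in dimension one, Proposition 2.2 and Theorem 3.1 with $r=p=\infty$ give the following result. It has no smallness or symmetry assumption.

**Corollary 3.6.** Let $n=1$ and assume (A1). Let $f$ and $g$ be finite sums of terms of the forms

$$k(x),\qquad\int k(x-y)\,m(dy),\qquad k(x-\rho(m)).$$

Here each $k\in C^2$ is convex with bounded $k''$, and each $\rho$ is a lower quantile or an expected shortfall at a level in $(0,1)$. Then MFG (1.1) has a unique equilibrium for all $T$, $\sigma$, $\sigma^0$ and all square-integrable initial states.

Indeed, these functionals $\rho$ are Borel and satisfy $|\rho(m)|\le C|m|_2$, so (A2) holds.

## 4 Sharpness and Incompatibility of the Conditions

In this section, $\ell$ is any function satisfying (A1), $\sigma$ is any constant matrix, and $\sigma^0=0$.

**Theorem 4.1.** Let $p\in[1,\infty]$ violate (1.2). Then there are a horizon $T$, an initial law with two atoms, and $p$-monotone costs $f,g$ satisfying (A2) with $r=1$, for which MFG (1.1) has at least two equilibria.

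**Theorem 4.2.** Let $p,q\in[1,\infty]$ with $p\ne q$. Then there are a horizon $T$, an initial law with two atoms, a $p$-monotone cost $g_1$ and a $q$-monotone cost $g_2$, both satisfying (A2) with $r=1$, such that MFG (1.1) with $f=0$ and $g=g_1+g_2$ has at least two equilibria.

We identify $w=(w_1,w_2)\in(\mathbb R^n)^2$ with a random vector taking the values $w_1,w_2$ with probability $\frac12$ each. Both proofs prescribe two motions of a population with two atoms, and then build monotone costs which generate them.

### 4.1 Two lemmas

**Lemma 4.3.** For $p\in[1,\infty]$ and $\varepsilon\in(0,\frac14)$, there is $R$ with the following property. Let $x,\eta,w\in(\mathbb R^n)^2$ satisfy

$$|x_1-x_2|\ge R,\qquad\varepsilon\le\|\eta\|_p\le\varepsilon^{-1},\qquad\|w\|_p\le(1-3\varepsilon)\|\eta\|_p .$$

Then there are $\varphi\in C_c^\infty(\mathbb R^n)$ and $S:\mathcal P_2\to[0,1]$ such that:

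(a) $D\varphi(x_i+\eta_i)=w_i$ for $i=1,2$, and $|D^2\varphi|\le1$;

(b) $S=0$ within $W_1$-distance $\varepsilon^2/3$ of $\mathcal L(x)$, and $S=1$ within that distance of $\mathcal L(x+\eta)$;

(c) the cost $(z,m)\mapsto\frac12|z|^2-S(m)\varphi(z)$ is $p$-monotone.

The construction is Borel in $(x,\eta,w)$. The sup norms of $\varphi$ and $D\varphi$, and the $W_1$-Lipschitz constant of $S$, are bounded independently of $(x,\eta,w)$.

*Proof.* Below, $o(1)$ refers to $R\to\infty$ and is uniform in $(x,\eta,w)$.

Choose a smooth logarithmic cutoff $\omega$ with values in $[0,1]$, equal to $1$ for $|z|\le\sqrt R$ and to $0$ for $|z|\ge R/2$, such that $|z||D\omega|+|z|^2|D^2\omega|=o(1)$. For $u\in(\mathbb R^n)^2$, put

$$\varphi_u(z):=\sum_{i=1}^2\omega(z-x_i)\,u_i\cdot(z-x_i).$$

Then $D\varphi_u=u_i$ within distance $\sqrt R$ of $x_i$. Also $|D\varphi_u|\le(1+o(1))\|u\|_\infty$ and $|D^2\varphi_u|=o(1)\|u\|_\infty$.

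Suppose that $W_1(m,\mathcal L(x))\le2R^{1/4}$. An optimal coupling moves mass at most $2R^{-1/4}$ farther than $\sqrt R$. Since $\|u\|_\infty\le2\|u\|_q$, for each $q\in[1,\infty]$ we get

$$\|D\varphi_u\|_{L^q(m)}\le(1+o(1))\|u\|_q.\tag{4.1}$$

Put $d:=\|\eta\|_p$. Choose $j\in(\mathbb R^n)^2$ with $\|j\|_{p'}=1$ and $\mathbb E[j\cdot\eta]=d$, where $p'$ is the conjugate exponent. Let $\chi$ rise linearly from $0$ to $1$ on $[\varepsilon,1-\varepsilon]$, and let $\chi_0$ fall linearly from $1$ to $0$ on $[1,2]$. Both are constant outside these intervals. Define

$$\varphi:=\varphi_w,\qquad S(m):=\chi\Big(\frac1d\int\varphi_j\,dm\Big)\,\chi_0\big(R^{-1/4}W_1(m,\mathcal L(x))\big).$$

For large $R$, the integral equals $0$ at $\mathcal L(x)$, equals $d$ at $\mathcal L(x+\eta)$, and is $3$-Lipschitz for $W_1$. This proves (a), (b) and the uniform bounds.

For (c), let $\xi_\theta:=\xi+\theta Z$ with $Z\in L^2\cap L^p$, and put $s(\theta):=S(\mathcal L(\xi_\theta))$. The function $s$ is Lipschitz, and it vanishes near any $\theta$ with $W_1(\mathcal L(\xi_\theta),\mathcal L(x))>2R^{1/4}$. At almost every other $\theta$, Hölder's inequality and (4.1) give

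$$|s'(\theta)|\le\frac{1+o(1)}{(1-2\varepsilon)d}\|Z\|_p,\qquad\|D\varphi(\xi_\theta)\|_p\le(1+o(1))(1-3\varepsilon)d .$$

Consequently, for large $R$,

$$\Big\|\frac d{d\theta}\big(s(\theta)D\varphi(\xi_\theta)\big)\Big\|_p\le\Big(\frac{1-3\varepsilon}{1-2\varepsilon}+o(1)\Big)\|Z\|_p\le\|Z\|_p .$$

The lift of $S(m)D\varphi(z)$ is thus nonexpansive in $L^p$, and (c) follows from (2.1). ∎

The next lemma reduces both theorems to a quadratic control cost without noise.

**Lemma 4.4.** Let $A=D^2\ell(v_0)$ for some $v_0$. Consider a noise-free game with control cost $\frac12v\cdot Av$ and state costs satisfying (A2) with $r=1$. Suppose that it has two equilibria with bounded controls and distinct flows $m^0,m^1$. Suppose also that the costs do not depend on the measure within $W_1$-balls of a fixed radius around each $m^i_s$.

Then there is a game with control cost $\ell$ and noise $\sigma B$ which has two equilibria. Its state costs are obtained from the given ones by translations and dilations of the variables, multiplication by positive constants, and addition of a linear function of $x$.

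*Proof.* Put

$$\ell_\rho(v):=\rho^{-2}\big(\ell(v_0+\rho v)-\ell(v_0)-\rho D\ell(v_0)\cdot v\big).$$

Consider the individual problem with flow $m^i$, control cost $\ell_\rho$ and noise $\tilde\sigma B$. Its cost is $L^{-1}$-strongly convex in the control. Its gradient at the original equilibrium control tends to zero in $L^2$ as $(\rho,\tilde\sigma)\to0$. So the minimizers converge to that control.

For small $(\rho,\tilde\sigma)$, the laws of the optimal states therefore stay in the balls around $m_s^i$. The costs are unchanged on these balls, so we have two distinct equilibria.

Fix such a $\rho$, and take $\theta$ so large that $\tilde\sigma:=\sigma/(\rho\sqrt\theta)$ is small enough. Mark the game just obtained with tildes, and change variables by

$$X_s=sv_0+\theta\rho\,\tilde X_{s/\theta},\qquad v_s=v_0+\rho\,\tilde v_{s/\theta}.$$

Use the running state cost $\rho^2\tilde f$ and the terminal cost $\theta\rho^2\tilde g-D\ell(v_0)\cdot x$, expressed in the new variables. The new noise coefficient is $\sigma$. With control cost $\ell$, the new expected cost is $\theta\rho^2$ times the old one, plus a constant. ∎

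These operations preserve $p$-monotonicity for every $p$.

### 4.2 Proof of Theorem 4.1

Choose $A=D^2\ell(v_0)$ with $(1-2/p)^2+\kappa(A)^2>1$. For the control cost $\frac12v\cdot Av$ without noise, system (3.1) is satisfied by any path with

$$A\ddot X_s=D_xf(s,X_s,m_s),\qquad-A\dot X_T=D_xg(X_T,m_T).\tag{4.2}$$

*Step 1: two configurations.* We find $y,z\in(\mathbb R^n)^2$, near which the norm $\|\cdot\|_p$ is $C^1$, such that

$$\langle y,A(z-y)\rangle_p>0,\qquad\langle z,A(y-z)\rangle_p>0.\tag{4.3}$$

Near such points, the bracket is the derivative of the norm.

Let $p<\infty$. Lemma 3.4 gives a unit vector $e$ and a vector $w$ with $(DJ(e)w)\cdot Aw<0$. Take

$$y=(e,e),\qquad z=(e+\theta w+\delta e,\ e-\theta w+\delta e).$$

The first bracket equals $\delta\,e\cdot Ae$. For $\delta=0$, the second is a positive multiple of $-2\theta^2(DJ(e)w)\cdot Aw+o(\theta^2)$. Choose $\theta>0$ small, and then $\delta>0$ small.

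Let $p=\infty$. Then $A$ is not a multiple of the identity, so there are a unit vector $e$ and a vector $w$ with $e\cdot w>0>e\cdot Aw$. Take

$$y=(e,(1+\delta)e),\qquad z=(e+\theta w,(1+2\delta)e),$$

with $0<\delta\ll\theta\ll1$. The longer component of $y$ is the second, and the longer component of $z$ is the first. Again (4.3) holds.

*Step 2: the difference of the two motions.* For large $\lambda$, put $I:=[1,1+\lambda^{-2}]$ and $T:=1+\lambda^{-2}+\lambda^{-1}$. Define $\eta:[0,T]\to(\mathbb R^n)^2$ by

$$\eta(0)=0,\qquad\dot\eta(0)=y,\qquad\ddot\eta=\lambda^3(z-y)\mathbf 1_I .$$

As $\lambda\to\infty$, we have $\eta\to y$ uniformly on $I$, $\eta(T)\to z$ and $\dot\eta(T)/\lambda\to z-y$.

Put $a(s):=\lambda^3A(z-y)$ for $s\in I$, and $a(T):=-A\dot\eta(T)$. By (4.3), we can fix $\lambda$ so that $\langle\eta(s),a(s)\rangle_p>0$ on the compact set $I\cup\{T\}$. Hence, for $c$ large and then $\varepsilon$ small, the pair $w(s):=\eta(s)-a(s)/c$ satisfies

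$$\|w(s)\|_p\le(1-3\varepsilon)\|\eta(s)\|_p,\qquad\varepsilon\le\|\eta(s)\|_p\le\varepsilon^{-1},\qquad s\in I\cup\{T\}.$$

*Step 3: the costs.* Consider the linear-quadratic problem with running state cost $\frac c2\mathbf 1_I(s)|x|^2$ and terminal cost $\frac c2|x|^2$. Its optimal feedback is linear. So its optimal paths are $U(s)x_0$, with $U(s)$ invertible. Choose $x_0$ so large that the two components of

$$x(s):=(U(s)x_0,\,-U(s)x_0)$$

stay at distance at least $R$, with $R$ as in Lemma 4.3.

Apply that lemma to $(x(s),\eta(s),w(s))$ for $s\in I\cup\{T\}$, and set

$$f(s,x,m):=c\,\mathbf 1_I(s)\big(\tfrac12|x|^2-S_s(m)\varphi_s(x)\big),\qquad g(x,m):=c\big(\tfrac12|x|^2-S_T(m)\varphi_T(x)\big).$$

These costs are $p$-monotone and satisfy (A2) with $r=1$.

Along $x(\cdot)$ we have $S=0$, so $x(\cdot)$ is an equilibrium. Along $x(\cdot)+\eta(\cdot)$ we have $S=1$. At times in $I\cup\{T\}$, the gradient of the cost along this motion is

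$$c(x+\eta-w)=cx+a .$$

Thus $x+\eta$ also solves (4.2), and it has the same initial state. Lemma 4.4 completes the proof. ∎

### 4.3 Proof of Theorem 4.2

Take $A=D^2\ell(0)$, $T=1$, a unit vector $e$, and $y=(e,2e)$. The linear functional $\langle y,\cdot\rangle_p$ is a positive multiple of $(e,2^{p-1}e)$ for $p<\infty$, and of $(0,e)$ for $p=\infty$. These functionals are not parallel for different exponents. So there is $u$ with $\langle y,u\rangle_p>0>\langle y,u\rangle_q$.

For $\lambda$ large, the pairs $a^1:=\lambda u$ and $a^2:=-\lambda u-Ay$ satisfy

$$\langle y,a^1\rangle_p>0,\qquad\langle y,a^2\rangle_q>0,\qquad a^1+a^2=-Ay .$$

Choose $c$ so large that $\|y-a^1/c\|_p<\|y\|_p$ and $\|y-a^2/c\|_q<\|y\|_q$. Let $x(\cdot)$ be a pair of optimal paths for the terminal cost $c|x|^2$, with endpoints far apart.

Apply Lemma 4.3 to $(x(1),y,y-a^1/c)$ with exponent $p$, and to $(x(1),y,y-a^2/c)$ with exponent $q$. Multiply the resulting costs by $c$ to obtain $g_1$ and $g_2$.

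The gradient of $g_1+g_2$ equals $2cx(1)$ at the configuration $x(1)$. It equals $2cx(1)-Ay$ at the configuration $x(1)+y$. So both $x(s)$ and $x(s)+sy$ solve (4.2) with $f=0$. Lemma 4.4 completes the proof. ∎

**Corollary 4.5.** Let $\ell(v)=\frac12|v|^2$, fix $\sigma$, and let $\sigma^0=0$ and $f=0$. For $p\in[1,\infty]$, let $\mathcal C_p$ be the convex cone of $p$-monotone terminal costs satisfying (A2) with $r=1$, for some constants.

Each $\mathcal C_p$ guarantees a unique equilibrium for all horizons and initial laws in $\mathcal P_2$. No class with this property which is closed under addition contains two of these cones. In particular, none of the cones contains another.

*Proof.* The first assertion is Theorem 3.1 for $p\ne2$, and follows from [2, 4] for $p=2$. The rest is Theorem 4.2. ∎
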